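\documentclass[10pt]{article}

\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Inverse $M$-matrices and inner products, a proof by level sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Dellacherie, Mart\'inez and San Mart\'in proved that, for a nonsingular nonnegative matrix $U$,
the inequality $\langle (Ux-\ind)^+,x\rangle\ge 0$ for all $x$ forces $U^{-1}$ to be a row
diagonally dominant $M$-matrix, and that it holds whenever $U^{-1}$ is a row and column diagonally
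dominant $M$-matrix. We prove this in a few lines, by comparing signs on the level sets of $Ux$
and using one family of test vectors.
\end{abstract}

\medskip

\setlength{\parskip}{0.1cm}

{\small
\hypersetup{linkcolor=black}
\tableofcontents
}

\section{Introduction and Main Results.}

The purpose of this note is to give a simpler proof of the main theorem of Dellacherie, Mart\'inez
and San Mart\'in \cite{DMSM}, which relates potential matrices to the sign of the inner product
$\langle (Ux-\ind)^+,x\rangle$. The idea is that this piecewise quadratic expression is a superposition of
linear ones, the sums of $x$ over the level sets $\{i:(Ux)_i>t\}$, and that the sign of each of these
sums can be read from the entries of $U^{-1}$ (see \eqref{eq:level}). The proof is all contained in
Section \ref{sec:proof}. It quotes no result, and it needs no maximum principle, eigenvalue bound,
convexity or positivity of a quadratic form.

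All matrices are real and of size $n$. Inequalities between vectors, the positive part $x^+$, the
modulus $|x|$ and the minimum $x\wedge y$ are understood coordinatewise. We write $e_1,\dots,e_n$ for the
canonical basis, $\ind=\sum_i e_i$ and $\langle x,y\rangle=\sum_i x_iy_i$. A {\it $Z$-matrix} is a matrix
whose off-diagonal entries are nonpositive.

\begin{definition}
Let $U$ be nonnegative and nonsingular, and put $M=U^{-1}$. We call $U$ an {\it inverse $M$-matrix}
when $M$ is a $Z$-matrix, and a {\it potential} when
\begin{equation}
\label{eq:pot}
M_{ij}\le 0 \ \text{ for all } i\neq j, \qquad M\ind\ge 0.
\end{equation}
If moreover $M^t\ind\ge 0$, so that $U^t$ is a potential too, we call $U$ a {\it double potential}.
\end{definition}

Condition \eqref{eq:pot} says that $M$ is a $Z$-matrix with $M_{ii}\ge\sum_{j\neq i}|M_{ij}|$ for
all $i$. A nonsingular matrix has no zero row, so this forces $M_{ii}>0$. Hence the definition agrees
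with the one in \cite{DMSM}, where $M$ is asked to be a row diagonally dominant $M$-matrix. Here is the
theorem we are going to prove.

\begin{theorem}[{\cite[Theorem 1.1]{DMSM}}]
\label{the:main}
Let $U$ be a nonnegative nonsingular matrix, and consider the condition
\begin{equation}
\label{eq:U}
\langle (Ux-\ind)^+,x\rangle\ge 0 \quad\text{for all } x\in\RR^n.
\end{equation}
\begin{enumerate}[(i)]
\item If \eqref{eq:U} holds, then $U$ is a potential.
\item If $U$ is a double potential, then \eqref{eq:U} holds.
\end{enumerate}
Consequently, when $U$ is also symmetric, \eqref{eq:U} holds iff $U$ is a potential.
\end{theorem}

\begin{example}
Neither implication can be reversed. Consider the potentials
$$
U_1=\begin{pmatrix}2&100\\ 1&100\end{pmatrix},\qquad
U_2=\begin{pmatrix}1&2\\ 0&2\end{pmatrix}=\begin{pmatrix}1&-1\\ 0&1/2\end{pmatrix}^{-1}.
$$
The first one, taken from \cite{DMSM}, violates \eqref{eq:U} at $x=(-0.5,\,0.2)^t$. The second one is not a
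double potential, since a column of its inverse has sum $-1/2$. Yet $U_2+U_2^t$ is positive
definite, so $U_2$ satisfies \eqref{eq:U} by Theorem \ref{the:exact} below.
\end{example}

A diagonal scaling turns Theorem \ref{the:main} into an equivalence. For $U$ nonnegative and
nonsingular, the vectors $U\ind$ and $U^t\ind$ are strictly positive, and we define diagonal matrices
$D,E$ by $D^{-1}\ind=U\ind$ and $E^{-1}\ind=U^t\ind$.

\begin{theorem}[{\cite[Theorem 1.2]{DMSM}}]
\label{the:scaled}
Let $U$ be a nonnegative nonsingular matrix.
\begin{enumerate}[(i)]
\item $U$ is an inverse $M$-matrix iff $DUE$ is a double potential, iff
$\langle (Ux-D^{-1}\ind)^+,DE^{-1}x\rangle\ge 0$ for all $x\in\RR^n$.
\item $U$ is a potential iff $UE$ is a double potential, iff
$\langle (Ux-\ind)^+,E^{-1}x\rangle\ge 0$ for all $x\in\RR^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We follow the scaling argument of \cite{DMSM}, treating both parts at once. Put $M=U^{-1}$ and $W=AUE$, where
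$A$ is a diagonal matrix with positive diagonal. From $W^{-1}=E^{-1}MA^{-1}$ we see that $W$ is a potential
iff $M$ is a $Z$-matrix and $MA^{-1}\ind\ge 0$. The column sums of $W^{-1}$ are always positive, because
$\ind^tW^{-1}=\ind^tUMA^{-1}=\ind^tA^{-1}$. So $W$ is a potential iff it is a double potential. By
Theorem \ref{the:main}, this happens iff for all $x$
$$
0\le \langle (WE^{-1}x-\ind)^+,E^{-1}x\rangle=\langle (Ux-A^{-1}\ind)^+,AE^{-1}x\rangle .
$$
The choice $A=D$, for which $MA^{-1}\ind=\ind$, gives $(i)$. The choice $A=\II$ gives $(ii)$.
\end{proof}

We shall work with the inverse of $U$. The argument never uses that this matrix is nonsingular, so it
proves the next statement at the same time as Theorem \ref{the:main}.

\begin{theorem}[{\cite[Theorem 1.3]{DMSM}}]
\label{the:M}
Let $M$ be any matrix, and consider the condition
\begin{equation}
\label{eq:M}
\langle (y-\ind)^+,My\rangle\ge 0 \quad\text{for all } y\in\RR^n.
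\end{equation}
\begin{enumerate}[(i)]
\item If \eqref{eq:M} holds, then $M$ is a $Z$-matrix with nonnegative row sums, and hence with nonnegative
diagonal.
\item If $M$ is a $Z$-matrix with nonnegative row and column sums, then \eqref{eq:M} holds.
\end{enumerate}
\end{theorem}

Let us compare with earlier work. In \cite{DMSM}, part $(i)$ of Theorem \ref{the:main} is obtained
from the Complete Maximum Principle and a theorem of Choquet and Deny \cite{ChoquetDeny}. That paper also
points out the substitution $y=Ux$, and proves Theorem \ref{the:M} $(i)$ with three families of test
vectors. Our proof of $(i)$ is this last argument, reduced to a single family.

The main simplification is in part $(ii)$, for which we know of four earlier routes.
The proof in \cite{DMSM} writes $M=k(\II-P)$ with $P$ doubly substochastic, isolates a quadratic form,
symmetrizes it and bounds it through the spectral radius of $\frac12(P+P^t)$; a singular $M$ is then
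reached by perturbation. In the theory of Dirichlet forms, \eqref{eq:M} says that $-M$ is a Dirichlet
operator (see \cite{BouleauHirsch} and \cite[Section I.4]{MaRockner}); there the same quadratic form can be
handled by Green's formula, which writes it as a sum of squares (see \cite{Balti} for directed graphs).
A third route goes through Jensen and Kato type inequalities for convex functions and sub-Markovian operators, as in
\cite{BrezisStrauss} and \cite{ArendtBenilan}. Finally, the matrices in Theorem \ref{the:M} $(ii)$ are
called {\it doubly hyperdominant} in control theory. Willems and Brockett \cite{WillemsBrockett} showed
that they are exactly those for which $\sum_i f(y_i)(My)_i\ge 0$ for all $y$ and all nondecreasing $f$
with $f(0)=0$ (see also \cite[Proposition 1]{VanScoyLessard}). This result of 1968, which is not cited in
\cite{DMSM}, contains $(ii)$. Its proof combines Birkhoff's theorem on doubly stochastic matrices with the
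rearrangement inequality of Hardy, Littlewood and P\'olya.

Each of these routes rests on an auxiliary inequality, be it spectral, quadratic, of convexity or of
rearrangement. In the proof below its place is taken by the fact that two numbers of the same sign have a
nonnegative product. We do not claim \eqref{eq:level} as a new statement, since it is the
Willems--Brockett inequality for a step function. Integration over level sets is the standard layer cake
device, and level set conditions of this kind are familiar from the completely accretive operators of
B\'enilan and Crandall \cite{BenilanCrandall}. Our contribution is the direct verification of
\eqref{eq:level}, which we have not seen elsewhere, and its use to prove Theorem \ref{the:main}.

\section{Proof of Theorem \ref{the:main} and Theorem \ref{the:M}.}
\label{sec:proof}

When $M=U^{-1}$, the substitution $y=Ux$ shows that \eqref{eq:U} and \eqref{eq:M} are the same
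condition. So Theorem \ref{the:main} is a particular case of Theorem \ref{the:M}.

\begin{proof}(Theorem \ref{the:M})

\noindent$(i)$ Fix $i$ and take $y=\ind+\varepsilon e_i-se_j$, where $\varepsilon>0$, $s\ge 0$ and
$j\neq i$ (if $n=1$, omit the terms in $s$). Then $(y-\ind)^+=\varepsilon e_i$, and \eqref{eq:M} divided by
$\varepsilon$ reads
$$
(M\ind)_i+\varepsilon M_{ii}-sM_{ij}\ge 0 .
$$
Letting $s\to\infty$ gives $M_{ij}\le 0$. Taking $s=0$ and $\varepsilon\downarrow 0$ gives
$(M\ind)_i\ge 0$.

\medskip

\noindent$(ii)$ Fix $y\in\RR^n$ and $t\ge 0$. Let $S=\{i: y_i>t\}$ and $w_j=\sum_{i\in S}M_{ij}$.
If $j\notin S$, then $w_j\le 0$, because it is a sum of off-diagonal entries. If $j\in S$, then $w_j\ge 0$,
because it is the $j$-th column sum with some off-diagonal entries left out. In both cases
$w_j(y_j-t)\ge 0$, and therefore
\begin{equation}
\label{eq:level}
\sum_{i:\,y_i>t}(My)_i=\sum_j w_jy_j\ \ge\ t\sum_j w_j=t\sum_{i\in S}(M\ind)_i\ \ge\ 0 .
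\end{equation}
Now integrate over $t\ge 1$. The set $\{t\ge 1: y_i>t\}$ has length $(y_i-1)^+$, so the integral of the left
side is $\sum_i (y_i-1)^+(My)_i$. This proves \eqref{eq:M}.
\end{proof}

\section{Some complements}

The Example shows that \eqref{eq:U} lies strictly between being a potential and being a double potential.
This leaves two questions: which inequality characterizes double potentials, and which matrices
satisfy \eqref{eq:U}? The answers are not needed for the proofs above.

The first question is settled by \eqref{eq:level} itself. In the language of \cite{WillemsBrockett}, the
next result says that it is enough to test one suitable function $f$. Condition $(iii)$ is continuous in $U$,
so it keeps the stability under limits that motivates \cite{DMSM}.

\begin{theorem}
\label{the:double}
For a nonnegative nonsingular matrix $U$, the following are equivalent.
\begin{enumerate}[(i)]
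\item $U$ is a double potential.
\item $\sum_{i:\,(Ux)_i>1}x_i\ge 0$ for all $x\in\RR^n$.
\item $\langle (Ux-\ind)^+\wedge\ind,\,x\rangle\ge 0$ for all $x\in\RR^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $M=U^{-1}$ and $y=Ux$. Inequality \eqref{eq:level} with $t=1$ shows that $(i)$ implies $(ii)$.
Applying $(ii)$ to $x/t$, for $t>0$, we get $\sum_{i:\,(Ux)_i>t}x_i\ge 0$, and integration over $1\le t\le 2$
gives $(iii)$.

Assume $(iii)$. For $\varepsilon\le 1$ the truncation has no effect on the test vectors
$y=\ind+\varepsilon e_i-se_j$, so $U$ is a potential as in Section \ref{sec:proof}. For $y=2\cdot\ind+se_j$ with
$s\ge 0$ we have $(y-\ind)^+\wedge\ind=\ind$, whence
$$
0\le\langle \ind,My\rangle=2\langle\ind,M\ind\rangle+s\,(M^t\ind)_j .
$$
Letting $s\to\infty$ gives $(M^t\ind)_j\ge 0$ for every $j$, and $(i)$ follows.
\end{proof}

The answer to the second question is the matrix form of a known fact, that Dirichlet operators correspond to
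sub-Markovian contraction semigroups on $L^2$ (see \cite[Section I.4]{MaRockner}). We include a direct proof.

\begin{theorem}
\label{the:exact}
A nonnegative nonsingular matrix $U$ satisfies \eqref{eq:U} iff $U$ is a potential and $U+U^t$ is positive
semidefinite.
\end{theorem}

\begin{proof}
By Theorem \ref{the:main} $(i)$ we may assume that $U$ is a potential. Put $M=U^{-1}$. Since
$\langle Ux,x\rangle=\langle z,Mz\rangle$ for $z=Ux$, the matrix $U+U^t$ is positive semidefinite iff
$\langle z,Mz\rangle\ge 0$ for all $z$. Given $y$, let $p=(y-\ind)^+$ and $q=(\ind-y)^+$. Then $y=\ind+p-q$ and
\begin{equation}
\label{eq:split}
\langle (y-\ind)^+,My\rangle=\langle p,M\ind\rangle+\langle p,Mp\rangle-\langle p,Mq\rangle .
\end{equation}
Here $\langle p,M\ind\rangle\ge 0$. Also $\langle p,Mq\rangle\le 0$, because $p,q$ are nonnegative with disjoint
supports. So positive semidefiniteness implies \eqref{eq:M}, which is \eqref{eq:U}.

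Conversely, assume \eqref{eq:M}. Take $y=\ind+s|z|$ in \eqref{eq:split}, divide by $s^2$ and let
$s\to\infty$, to get $\langle |z|,M|z|\rangle\ge 0$. As $M$ is a $Z$-matrix, we conclude that
$\langle z,Mz\rangle\ge\langle |z|,M|z|\rangle\ge 0$.
\end{proof}

Throughout this note $U$ is nonsingular. For the extension of Theorem \ref{the:main} to singular $U$, which is
formulated in terms of the Complete Maximum Principle, we refer to \cite[Theorem 3.1]{DMSM}.

\end{document}
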